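# Exclusion Zones of Instant Runoff Voting in Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In graph voting, nodes are voters who prefer nearby candidates. An *exclusion zone* of instant runoff voting (IRV) is a set of nodes that supplies the winner whenever it supplies a candidate. Tomlinson, Ugander, and Kleinberg showed that these zones are hard to compute, and found by exhaustive search that most small graphs have nontrivial ones. We ask how many nodes IRV excludes in a typical large graph.

For the random graph $G(n,p)$, we find a transition when $p$ has order $1/\log n$. If $p\log n\to\infty$ and $p$ is bounded away from $1$, then with high probability there is exactly one nontrivial exclusion zone, and it omits exactly one node. If $(\log n)^2/\sqrt n\le p=o(1/\log n)$, then with high probability the minimal exclusion zone omits
$$(1+o(1))\sqrt{\frac{8\pi}{p\log(n^2p)}}$$
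nodes. In this second range, the zone is large only because ballots can be long: the node of highest degree wins every election it enters with $o((p\log n)^{-1/2})$ candidates. Finally, we show that uniformly random labelled trees behave differently. Their minimal exclusion zone and its complement both have linear size, in probability.

## 1 Introduction

One way to understand a voting system is to ask which candidates it can be trusted to reject. For instant runoff voting (IRV) with voters spread uniformly over $[0,1]$, there is a clean answer: nobody outside $[1/6,5/6]$ can win if somebody inside is running [14]. A set with this property is called an *exclusion zone*. On the interval, then, IRV guards against a third of all positions.

Tomlinson, Ugander, and Kleinberg [15] carried this idea to graphs, where voters rank candidates by path distance. Although they proved that recognizing an exclusion zone is co-NP-complete, their experiments suggest that zones are common. Nontrivial zones occur in 712 of the 853 connected graphs on seven nodes, and in 7572 of the 7741 trees on fifteen nodes. Their sizes are harder to interpret. Hundreds of these small trees have a zone of only two nodes, whereas the nontrivial approximate zones found in school friendship networks cover 95% of the students on average. This raises the question we study: *how much of a typical large graph does IRV exclude?*

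Let $K(G)$ be the number of nodes outside the minimal exclusion zone of $G$. We first show that the abundance of zones persists, but in the weakest possible form: almost every graph has $K(G)=1$. More generally, this holds with high probability in $G(n,p)$ whenever $p\log n\to\infty$ and $p$ is bounded away from $1$ (Theorem 1).

Our main result shows that $1/\log n$ is the threshold for this behavior and gives the asymptotic value of $K$ below it. For $(\log n)^2/\sqrt n\le p=o(1/\log n)$, with high probability $K=(1+o(1))k^*$, where
$$k^*=\sqrt{\frac{8\pi}{p\log(n^2p)}}$$
(Theorem 2). The formula reflects a balance between two effects. A candidate gains from having high degree, but loses a little to each rival with whom it shares unusually many neighbors. Once there are enough nodes of slightly lower degree, a carefully chosen group of them can push the candidate into last place. Long ballots are essential here: in the same range of $p$, the node of highest degree wins every election it enters with $o(k^*)$ candidates (Theorem 3).

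Random labelled trees are much closer to the interval. With probability arbitrarily close to one, the minimal zone contains a constant fraction of the nodes and also omits a constant fraction (Theorem 4). Thus nontrivial zones are typical of both graphs and trees, but the guarantees they provide are very different.

## 2 Related work

Exclusion zones were introduced in [14]. We use the graph model of [15], which also determines the minimal zones of paths, bistars, and perfect binary trees. The closest subsequent work is by Birmpas et al. [3]. With whole votes and fixed tie-breaking, they give polynomial-time algorithms for exclusion zones in planar graphs, and prove hardness for graphs one node away from planar. We know of no earlier asymptotic results on exclusion zones in random graphs or trees.

Vote shares in graph voting are sizes of Voronoi cells. David and Talmon [5] show that these cells tend to be balanced in random graphs, and Drewitz, Heydenreich, and Mailler [6] study the cells of random sites in random split trees. For IRV, we need to know which of several nearly equal cells is smallest, simultaneously over exponentially many candidate sets.

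Several of our ingredients are classical. Uniqueness of extreme degrees goes back to Erdős and Wilson [7]; see also [4, Chapter 3]. The role of the centroid in majority voting on trees is discussed in [13]. Our main concentration bound follows the approach to read-$k$ families of Gavinsky et al. [9], using Finner's inequality [8]. Our analysis of trees rests on limit theorems of Aldous [1, 2].

## 3 Voting preliminaries

Let $G=(V,E)$ be a connected graph on $n$ nodes, and let $C\subseteq V$ be a set of candidates. Each node divides one vote equally among its nearest candidates. We write $\mathrm{sh}_C(u)$ for the total received by $u\in C$, and say that $u$ is *last* in $C$ if no candidate receives less. IRV removes a last candidate and recounts, until one candidate remains.

**Definition 1** ([15]). A nonempty set $S\subseteq V$ is an *exclusion zone* if every election whose candidate set meets $S$ has its winner in $S$, however ties are resolved. It is *nontrivial* if $S\ne V$.

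Exclusion zones are nested [15, Proposition 1], so there is a unique minimal one, and $K(G)$ is the size of its complement. The following criterion underlies the fixed-parameter algorithm of [15].

**Lemma 1.** *A nonempty set $S$ is an exclusion zone if and only if no $x\in S$ is last in $X\cup\{x\}$ for any nonempty $X\subseteq V\setminus S$.*

*Proof.* If such an $x$ is last, eliminating it leaves a winner outside $S$. Conversely, if an election meeting $S$ is won outside $S$, consider the round in which its final candidate from $S$ is eliminated. ∎

Logarithms are natural, and *whp* means with probability tending to one as $n\to\infty$. The letter $c$ denotes a positive constant that may change between occurrences.

## 4 Vote shares in random graphs and their properties

Throughout Sections 4 and 5, $G=G(n,p)$ with
$$(\log n)^2/\sqrt n\le p\le p_0$$
for a fixed $p_0<1$, and $n$ is sufficiently large. Set
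$$q=1-p,\quad L=\sqrt{\log n},\quad s=\sqrt{npq},\quad \sigma=pq\sqrt n,\quad \eta=\frac{\sigma}{2s}=\frac{\sqrt{pq}}2,\quad \kappa=\frac1{\eta L}.$$
Note that $\sigma\ge c(\log n)^2$. Our two regimes correspond to $\kappa\to0$ and $\kappa\to\infty$.

Let $a_{uv}$ be the indicator of the edge $uv$. Define the *score* of a node and the *overlap* of two distinct nodes by
$$\xi_u=\frac{\deg u-np}{s},\qquad Z_{uy}=\frac1\sigma\sum_{v\ne u,y}(a_{uv}-p)(a_{yv}-p).$$
A set $R\subseteq V$ is *typical* if $|\xi_u|\le2L$ for all $u\in R$ and $|Z_{uy}|\le3L$ for all distinct $u,y\in R$. The graph is *typical* if $V$ is typical and the diameter is at most two. Bernstein's inequality and the bound $n^2(1-p^2)^{n-2}=o(1)$ show that $G$ is typical whp.

In a graph of diameter at most two, a non-candidate with no neighbor in $C$ is indifferent among all candidates. If there are $U_C$ such nodes, then
$$\mathrm{sh}_C(u)=1+\frac{U_C}{|C|}+\sum_{v\notin C}\frac{a_{uv}}{1+h_v},\qquad h_v=\sum_{y\in C\setminus\{u\}}a_{yv}.\tag{1}$$

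**Definition 2.** A node $x$ is *vulnerable* if it is last in $X\cup\{x\}$ for some nonempty set $X$ of nodes of strictly smaller degree.

**Lemma 2.** *Suppose $G$ is typical.*

*(a) Every exclusion zone has the form $\{u:\deg u\ge\deg x\}$, where $x$ is not vulnerable. If there is a unique node of minimum degree, the other nodes form an exclusion zone.*

*(b) If $\xi_y,\xi_z\ge\xi_x-2\eta$ and $Z_{xy},Z_{xz}\ge Z_{yz}+3$, then $x$ is last in $\{x,y,z\}$.*

*Proof.* For $C=\{x,y\}$, (1) gives $\mathrm{sh}_C(x)-\mathrm{sh}_C(y)=\deg x-\deg y$. Part (a) follows from Lemma 1.

For $C=\{x,y,z\}$, a voter $v\notin C$ contributes $(a_{xv}-a_{yv})(1-a_{zv}/2)$ to this difference. Summing gives
$$\frac2\sigma\big(\mathrm{sh}_C(x)-\mathrm{sh}_C(y)\big)=\Big(1-\frac p2\Big)\frac{\xi_x-\xi_y}{\eta}-Z_{xz}+Z_{yz}+O(1/\sigma)<0.$$
The same holds with $y$ and $z$ exchanged. ∎

When $\kappa\to\infty$, scores and overlaps also control much larger elections. The remaining lemmas of this section are proved in Appendix A.

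**Lemma 3.** *Suppose $\kappa\to\infty$. Whp, uniformly over all $C$ with $2\le|C|\le2\kappa^{3/2}$ and all $u\in C$,*
$$\frac2\sigma\,\mathrm{sh}_C(u)=\beta_C+\frac{\xi_u}{\eta}-\sum_{y\in C\setminus\{u\}}Z_{uy}+o(|C|),$$
*where $\beta_C$ does not depend on $u$.*

Scores and overlaps behave like independent Gaussians. To *expose* a set $R$ is to condition on all edge indicators involving $R$. This determines the scores and overlaps within $R$. Let $\varphi$ be the standard normal density.

**Lemma 4.** *Expose a set $R$ of bounded size. Let $z\notin R$, and let $t\in[-6L,6L]$ be such that $np+st$ is an integer. The following hold uniformly.*

*(a) The conditional probability that $\xi_z=t$ is $(1+o(1))\varphi(t)/s$.*

*(b) If $R$ is typical and we also condition on $\xi_z=t$, then $(Z_{uz})_{u\in R}$ converges in distribution to a vector of independent standard normals. Moreover, $\mathbb E\exp(\theta\sum_{u\in R}|Z_{uz}|)=O(1)$ for each fixed $\theta$.*

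For an interval $I$ of scores, define its *weight* by $w(I)=n\int_I\varphi$. The next lemma gives concentration at a rate set by the weight, even if $I$ is far out in the tail.

**Lemma 5 (Window Lemma).** *Fix $j\ge0$, $\epsilon>0$, and an almost everywhere continuous function $f:\mathbb R^j\to\mathbb R$ with $f(\zeta)=O(1+|\zeta|)$. Let $\mu$ be its standard Gaussian mean. Expose a typical set $R$ of $j$ nodes. Then choose any interval $I\subseteq[-6L,6L]$ of length at least $\eta$, and any $W\ge w(I)$. With conditional probability at least $1-2e^{-cW}$,*
$$\Big|\sum_{z\notin R:\ \xi_z\in I}f\big((Z_{uz})_{u\in R}\big)-\mu\,w(I)\Big|\le\epsilon W.$$

Finally, we measure how crowded a score is by
$$\gamma(t)=n\varphi(t)/L.$$
For $|t|=O(L)$, this is the weight of $[t-1/L,t+1/L]$ up to a constant factor. For $n^{-1/2}\le A\le n^{1/2}$, let $t_A$ be the positive solution of $\gamma(t_A)=A$. Direct calculation gives
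$$L/2\le t_A\le1.8L,\qquad t_A-t_B\le\frac2L\log\frac BA\quad(A\le B).\tag{2}$$
Nodes with crowded scores can be eliminated by just two opponents.

**Lemma 6.** *The following hold with constants independent of $A$.*

*(a) For $A\ge n^{-1/2}$, the expected number of nodes $u$ with $|\xi_u|\le2L$ and $\gamma(\xi_u)\le A$ is $O(A+A^2)$.*

*(b) Expose $x$, and let $w_x=w([\xi_x-\eta,\xi_x))$. The conditional probability that $G$ is typical and $x$ is not vulnerable is $O(e^{-cw_x})$.*

*(c) For $A\ge\max(1,\kappa)$, the probability that $G$ is typical and some $x$ with $\gamma(\xi_x)\ge A$ is not vulnerable is $O(A^2e^{-cA/\max(1,\kappa)})$.*

## 5 IRV exclusion zones in random graphs

In this section, all failure probabilities are implicitly restricted to the event that $G$ is typical and, when $\kappa\to\infty$, satisfies Lemma 3. We discard the complementary event once, at a cost of $o(1)$, and never condition on these properties.

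### 5.1 Graphs with one excluded node

**Theorem 1.** *Suppose $p\log n\to\infty$ and $p$ is bounded away from $1$. Whp, $G(n,p)$ has a unique node $u$ of minimum degree, and its only IRV exclusion zones are $V$ and $V\setminus\{u\}$.*

*Proof.* Here $\kappa\to0$. Fix a large constant $A$. By Lemma 6(a,c), with probability $1-O(1/A)-o(1)$, no node has $\gamma(\xi_x)<1/A$ and every node with $\gamma(\xi_x)\ge A$ is vulnerable.

A node with score in $[t_A,t_{1/A}]$ has $w_x\ge\eta n\varphi(\xi_x)\ge1/(A\kappa)\to\infty$. The expected number of these nodes is bounded, so whp they are all vulnerable by Lemma 6(b). Every non-vulnerable node therefore has its score in
$$J=[-t_{1/A},-t_A].$$
By (2), $J$ has length at most $4\eta\kappa\log A=o(\eta)$.

The expected number of pairs $y,z$ with scores in $J$ is $O(A^4)$, by Lemmas 4(a) and 6(a). We make three observations about these pairs.

1. Whp none has equal degrees. Given $y$, the expected number of other nodes with its score is $O(AL/s)=o(1)$.
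2. With probability $1-O(A^4e^{-A})$, all have $Z_{yz}\le A$, by Lemma 4(b).
3. Whp, each has a node $x$ with $\xi_x\in(-t_A,-t_A+\eta]$ and $Z_{xy},Z_{xz}\ge A+3$. This follows from the Window Lemma with $R=\{y,z\}$, since the interval has weight at least $A/\kappa\to\infty$.

Nodes of minimum degree are not vulnerable, so by the first observation there is only one. The other nodes form a zone by Lemma 2(a).

Now suppose a zone $S$ omits two nodes $y,z$. By Lemma 2(a), $S$ contains every node of score greater than $-t_A$, so $\xi_y,\xi_z\in J$. The node $x$ from the third observation lies in $S$, and it is last in $\{x,y,z\}$ by Lemma 2(b). This contradicts Lemma 1. Letting $A\to\infty$ completes the proof. ∎

Taking $p=1/2$ shows that almost every labelled graph has $K=1$. The same is true of unlabelled graphs, which are the objects counted in [15], since almost all of them have no nontrivial automorphism [4, Chapter 9].

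### 5.2 Graphs with many excluded nodes

We now come to the main result.

**Theorem 2.** *Suppose $(\log n)^2/\sqrt n\le p=o(1/\log n)$. Then $K(G(n,p))/k^*\to1$ in probability, where $k^*=\sqrt{8\pi/(p\log(n^2p))}$.*

To see where the constant comes from, measure scores in units of $\eta$, as in Lemma 3. The density of nodes per unit is
$$\rho(t)=\eta n\varphi(t)=\gamma(t)/\kappa.$$
There are about $\rho D$ nodes within $D$ units below a candidate $x$. Suppose those having positive overlap with $x$ all run. The positive part of a standard normal has mean $1/\sqrt{2\pi}$, so together they cost $x$ about $\rho D/\sqrt{2\pi}$. Their overlaps with each other mostly cancel. Since $x$ leads each of them by at most $D$, this attack should succeed when $\rho>\sqrt{2\pi}$. We will prove that it does, and then that no other choice of opponents improves the constant.

For a constant $r>0$, let $\tau_r=-t_{r\kappa}$ be the negative solution of $\rho(\tau_r)=r$. Then $\tau_r^2=\log(n^2p)+O(1)$, and the usual Gaussian tail estimate gives $w([-2L,\tau_r])\sim r/(\eta|\tau_r|)$. By the Window Lemma with $f=1$, whp
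$$\#\{u:\xi_u\le\tau_r\}=\Big(\frac r{\sqrt{2\pi}}+o(1)\Big)k^*.\tag{3}$$
In this regime $\kappa\to\infty$, $k^*=\Theta(\kappa)$, and $\kappa^2\le\sqrt n$.

*Proof of the upper bound in Theorem 2.* Fix $\epsilon\in(0,1)$ and set $r=(1+\epsilon)\sqrt{2\pi}$. By Lemma 2(a) and (3), it suffices to show that whp every $x$ with $\xi_x>\tau_r$ is vulnerable.

By Lemma 6, whp no node has $\gamma(\xi_x)<1/\kappa$, and every node with $\gamma(\xi_x)\ge\kappa^2$ is vulnerable. This leaves $O(\kappa^4)$ nodes in expectation. Expose one of them, $x$, with $\xi_x>\tau_r$. We choose $D\ge1$ so that the weight $w$ of $I=[\xi_x-\eta D,\xi_x)$ satisfies
$$\sqrt\kappa\le w\le\kappa^{3/2},\qquad D\le\frac{w}{(1+\epsilon/2)\sqrt{2\pi}}.\tag{4}$$
Note that $\varphi$ varies by a factor $1+o(1)$ over any subinterval of $[-6L,6L]$ of length $\eta\sqrt\kappa=o(1/L)$.

- If $\xi_x<0$, then $r\le\rho(\xi_x)\le\kappa$, and $D=\sqrt\kappa$ works.
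- If $\xi_x>0$, then (2) gives $0\le\xi_x-t_{\kappa^2}\le6\eta\kappa\log\kappa$. The interval of length $\eta\sqrt\kappa$ just below $t_{\kappa^2}$ has weight at least $\kappa^{3/2}$. We can therefore arrange $w=\kappa^{3/2}$ with $D=O(\kappa\log\kappa)=o(w)$. This $D$ exceeds $1$, since $D=1$ gives weight $O(\kappa)$.

Let $X=\{y:\xi_y\in I,\ Z_{xy}>0\}$, and fix a small $\delta>0$. Except with probability $O(we^{-cw})$, we have
$$|X|\le w,\qquad\sum_{z\in X}Z_{xz}\ge\Big(\frac1{\sqrt{2\pi}}-\delta\Big)w,$$
and every $y\in X$ satisfies
$$Z_{xy}\le\delta w,\qquad\sum_{z\in X\setminus\{y\}}Z_{yz}\le\delta w.$$
The first two bounds follow from the Window Lemma with $R=\{x\}$. The third follows from Lemma 4(b). For the fourth, take $R=\{x,y\}$ and the mean-zero function $f(\zeta_1,\zeta_2)=\mathbf 1_{\zeta_1>0}\,\zeta_2$. The last two failure probabilities are summed over the nodes $y$ with score in $I$, of which there are $O(w)$ in expectation.

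For $C=X\cup\{x\}$ and every $y\in X$, Lemma 3 now gives
$$\frac2\sigma\big(\mathrm{sh}_C(x)-\mathrm{sh}_C(y)\big)\le D-\Big(\frac1{\sqrt{2\pi}}-3\delta\Big)w+o(w).$$
By (4), this is negative when $\delta$ is small enough in terms of $\epsilon$. Thus $x$ is vulnerable. Summed over $x$, the failure probability is $O(\kappa^{11/2}e^{-c\sqrt\kappa})=o(1)$. ∎

For the lower bound, we must defend against every set of opponents. It does not suffice to compare $x$ with its lowest-scoring opponent, because the others might be chosen to help that opponent as well as to hurt $x$. We instead compare $x$ with the average of its $j$ lowest-scoring opponents. Averaging reduces the variance of the available help by a factor of $j$.

*Proof of the lower bound in Theorem 2.* Fix $\epsilon\in(0,1)$ and set $r=(1-\epsilon)\sqrt{2\pi}$. The function
$$f(\zeta_0,\dots,\zeta_j)=\delta+\Big(\zeta_0-\frac1j\sum_{i=1}^j\zeta_i\Big)^+$$
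has Gaussian mean $\mu=\delta+\sqrt{(1+1/j)/(2\pi)}$. Fix $j$ large and $\delta>0$ small so that $r\mu<1-3\delta$.

Call a deterministic score $\tau=\tau(n)<0$ a *cut* if $\rho(\tau)\to r$. Relative to a cut, the *position* of a node is $b_u=(\xi_u-\tau)/\eta$. Consider a node $x$ of positive position and a set $Y$ of between $1$ and $j$ nodes of nonpositive position. Their *span* is
$$D=b_x-\frac1{|Y|}\sum_{y\in Y}b_y.$$
Call $(x,Y)$ a *threat* if either of the following holds:

- **(T1)** Some two nodes of $Y\cup\{x\}$ have $|Z_{uv}|>\delta D/(2j)$.
- **(T2)** $|Y|=j$ and $\displaystyle\sum_{z\notin Y:\ -D\le b_z\le0}f\big(Z_{xz},(Z_{yz})_{y\in Y}\big)>(1-2\delta)D$.

*Step 1: If a cut has no threat and no node with position in $(0,1]$, then $S=\{u:b_u>0\}$ is an exclusion zone.*

By (3), we may assume $|V\setminus S|=O(\kappa)$. Take $x\in S$ and a nonempty $X\subseteq V\setminus S$, so that Lemma 3 applies to $C=X\cup\{x\}$. Let $Y$ consist of the $\min(j,|X|)$ lowest-scoring members of $X$. The span $D$ of $(x,Y)$ is at least $1$, and all positions in $X\setminus Y$ lie in $[-D,0]$.

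Compare $x$ with the average member of $Y$. Since (T1) fails, overlaps within $Y\cup\{x\}$ change this comparison by at most $\delta D$. The error in Lemma 3 is at most $\delta|X\setminus Y|+o(1)$, and the constant term of $f$ absorbs the first part. Hence
$$\frac2\sigma\Big(\mathrm{sh}_C(x)-\frac1{|Y|}\sum_{y\in Y}\mathrm{sh}_C(y)\Big)\ge(1-\delta)D-\sum_{z\in X\setminus Y}f\big(Z_{xz},(Z_{yz})_{y\in Y}\big)-o(1).$$
The sum is empty unless $|Y|=j$. In that case it is at most $(1-2\delta)D$, because $f\ge0$ and (T2) fails. The right side is therefore positive, so $x$ is not last, and Lemma 1 applies.

*Step 2: For $\Gamma\ge1$, the probability that a given cut has a threat of span at least $\Gamma$ is $O(e^{-c\Gamma})$, with constants depending only on $\epsilon$.*

Fix $x$, $Y$, and scores for them in $[-2L,2L]$ giving span $D\ge\Gamma$. We claim that the probability of obtaining these scores and a threat is at most
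$$O(e^{-cD})\prod_{u\in Y\cup\{x\}}\frac{\varphi(\xi_u)}s.\tag{5}$$
For (T1), expose the offending pair first and use Lemma 4. For (T2), expose $Y\cup\{x\}$. The interval $[\tau-\eta D,\tau]$ lies in $[-6L,0]$ and has weight at most $\rho(\tau)D\le3D$. Apply the Window Lemma with $W=3D$ and tolerance $\delta/3$. Except with probability $2e^{-cD}$, the sum in (T2) is at most $\mu\rho(\tau)D+\delta D\le(1-2\delta)D$. This proves (5).

Since $D\ge\Gamma$ and $D\ge\frac1j\sum_{u\in Y\cup\{x\}}|b_u|$, we have
$$e^{-cD}\le e^{-c\Gamma/2}\prod_{u\in Y\cup\{x\}}e^{-c|b_u|/(2j)}.$$
Possible positions form a lattice of spacing $1/(\eta s)=o(1)$, and $\varphi(\tau+\eta b)\le\varphi(\tau)e^{2|b|/\kappa}$. Summing over the identity and position of one node thus contributes a factor of at most
$$\frac{\rho(\tau)}{\eta s}\sum_b\exp\Big(\frac{2|b|}\kappa-\frac{c|b|}{2j}\Big)=O(1).$$
There are at most $j+1$ such factors, which proves Step 2.

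*Step 3: Whp, some cut above $\tau_r$ satisfies the hypotheses of Step 1.*

Fix $\Gamma\ge1$ large enough that the bound in Step 2 is at most $1/2$. Also fix $\Gamma'>\Gamma$ and an integer $N$. The scores $\tau_r+i\eta\sqrt\kappa$, for $1\le i\le N$, are all cuts. Around each, record the nodes with positions in $[-j\Gamma',j\Gamma']$, together with their mutual overlaps. These $N$ windows are disjoint for large $n$, and each record determines all threats of span at most $\Gamma'$ at its cut.

The records converge jointly in distribution to $N$ independent Poisson processes of rate $r$, with an independent standard normal attached to each pair of points. To see this, apply Lemma 4 to one node at a time. For each fixed $k$, consider the expected number of ordered $k$-tuples of distinct nodes whose positions and overlaps lie in prescribed intervals. It converges to $r^k$, times the product of the lengths of the position intervals, times the product of the Gaussian probabilities of the overlap intervals. These are the factorial moments of the stated limit. Inclusion–exclusion, truncated by the Bonferroni inequalities, then gives convergence in distribution.

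Consider two events at one cut:

- There is no point in $(0,\Gamma]$.
- There is no threat with $b_x>\Gamma$ and span at most $\Gamma'$.

In the limit, equality in any of the defining inequalities has probability zero, so the probabilities of these events converge. The first has limiting probability $e^{-r\Gamma}$. The second has limiting probability at least $1/2$, by Step 2. They are independent in the limit, because the second involves no point of $(0,\Gamma]$.

If both events hold and there is no threat of span greater than $\Gamma'$, then Step 1 applies. The probability that it applies at none of the $N$ cuts is therefore at most
$$\big(1-\tfrac12e^{-r\Gamma}\big)^N+O(Ne^{-c\Gamma'})+o(1).$$
Let $n\to\infty$, then $\Gamma'\to\infty$, and then $N\to\infty$. We conclude that whp some exclusion zone omits every node of score at most $\tau_r$. By (3), $K\ge(1-\epsilon-o(1))k^*$. ∎

### 5.3 Elections with few candidates

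The proof of Theorem 1 used only elections with two or three candidates. Below the threshold, small elections tell a very different story from Theorem 2: if ballots are short, a single node serves as an exclusion zone.

**Theorem 3.** *Suppose $(\log n)^2/\sqrt n\le p=o(1/\log n)$, and let $m=o(k^*)$. Whp, $G(n,p)$ has a unique node of maximum degree, and it wins every IRV election that contains it and has at most $m$ candidates.*

*Proof.* Fix a large constant $A$, and put $d_u=L|\xi_u-t_1|$. With probability $1-O(1/A)-o(1)$, the following hold.

1. The largest score lies in $[t_A,t_{1/A}]$. This uses Lemma 6(a), and the Window Lemma on $[t_A,2L]$, whose weight is at least $cA$.
2. No other node has a score within $A^{-4}/L$ of the largest. Indeed, $[t_A,t_{1/A}]$ contains $O(A^2)$ nodes in expectation, and each has $O(A^{-3})$ others this close in expectation.
3. Every pair has $|Z_{uv}|\le A+d_u+d_v$. By Lemma 4(b), a pair with given scores fails this with probability $O(e^{-3(A+d_u+d_v)})$. Since $n\varphi(t)\le Le^{2L|t-t_1|}$, summing over pairs and scores gives $O(e^{-3A})$.

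Let $x$ be the node of maximum degree. Take $C\ni x$ with $2\le|C|\le m$, and let $y$ be its lowest-scoring member. Then $\Delta=L(\xi_x-\xi_y)\ge A^{-4}$. By (2), every $u\in C$ has $d_u\le\Delta+2\log A$, so all overlaps in $C$ are $O(A^5\Delta)$. Lemma 3 gives
$$\frac2\sigma\big(\mathrm{sh}_C(x)-\mathrm{sh}_C(y)\big)\ge\big(\kappa-O(A^5m)\big)\Delta>0.$$
Thus $x$ is not last in any round. Let $A\to\infty$. ∎

## 6 IRV exclusion zones in random trees

In a tree, distance from the center takes over the role of degree. The *branches* at a node are the components left by deleting it. Suppose every branch at $o$ has fewer than $n/2$ nodes, so that $o$ is the unique centroid. Call distance from $o$ *depth*.

**Lemma 7.** *If all nodes of depth greater than $\ell$ lie in one branch, then the nodes of depth at most $\ell$ form an exclusion zone. Any exclusion zone containing a node of depth $\ell$ contains all nodes of smaller depth.*

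*Proof.* If $y$ is deeper than $x$, every voter outside the branch of $y$ strictly prefers $x$. These voters are a strict majority. Both claims follow from Lemma 1. ∎

**Theorem 4.** *Let $T_n$ be a uniformly random labelled tree on $n$ nodes. For every $\epsilon>0$, there is $\delta>0$ such that, for all large $n$,*
$$\Pr\big(\delta n\le K(T_n)\le(1-\delta)n\big)\ge1-\epsilon.$$

*Proof.* We use two known facts.

- The function $(12\pi)^{-1}(x_1x_2x_3)^{-3/2}$ is a probability density, with respect to $dx_1\,dx_2$, on $\{x_1+x_2+x_3=1,\ 0<x_i<1/2\}$ [2].
- List the depths of a uniform rooted labelled tree on $m$ nodes in depth-first order, ordering children at random. After scaling time by $m$ and depth by $\sqrt m$, this sequence converges in distribution, in the uniform norm, to twice a standard Brownian excursion [1, 12]. The excursion is continuous, vanishes at $0$ and $1$, and is positive in between. Its maximum has a continuous distribution.

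Count labelled trees with a marked node and an ordered triple of branches there, of sizes $n_1,n_2,n_3$, leaving $k\ge1$ other nodes. By Cayley's and Stirling's formulas, for fixed $k$ and $n_i\sim x_in$, this count divided by the number of trees is
$$\frac{n!}{n^{n-2}}\cdot\frac{k^{k-1}}{k!}\prod_{i=1}^3\frac{n_i^{n_i-1}}{n_i!}\sim\frac{k^{k-1}e^{-k}}{k!}\cdot\frac{(x_1x_2x_3)^{-3/2}}{2\pi n^2}.$$
When all $x_i<1/2$, the marked node is the centroid and the triple is determined up to its six orderings. Since $\sum_{k\ge1}k^{k-1}e^{-k}/k!=1$, the first fact shows that these trees account for all the probability in the limit. Thus the centroid has three branches of linear size, and the number of remaining nodes is bounded in probability.

Given their node sets, these branches are independent uniform rooted trees. By Skorokhod representation, we may assume that almost surely $k$ stays bounded, $n_i/n\to x_i\in(0,1/2)$, and the depth sequences divided by $\sqrt n$ converge uniformly to $F_i=2\sqrt{x_i}\,\mathbf e_i$. Here the $\mathbf e_i$ are independent excursions, independent of the $x_i$. It suffices to bound $K/n$ away from $0$ and $1$ along almost every such sequence.

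For the lower bound, the maxima of the $F_i$ are distinct. Choose $g$ strictly between the two largest. For large $n$, all nodes deeper than $g\sqrt n$ lie in one branch, and they make up a fraction of the tree bounded away from zero. Lemma 7 gives a zone omitting all of them.

For the upper bound, let $\theta=\min_ix_i/10$. Choose $g>0$ so that each $F_i$ exceeds $2g$ on $[\theta,1-\theta]$, and put $\ell=\lfloor g\sqrt n\rfloor$. The nodes of branch $i$ visited during this time interval are all deeper than $\ell$. They are consecutive in depth-first order, so they share an ancestor $y_i$ of depth $\ell$.

In the election $\{o,y_1,y_2,y_3\}$, each $y_i$ receives the votes of its descendants, at least $(1-2\theta-o(1))x_in\ge9\theta n$ in number. This leaves at most $(2\theta+o(1))n$ for the centroid, which is eliminated. Every zone contains the centroid by Lemma 7, so it contains some $y_i$, and hence all nodes of depth less than $\ell$. Since $F_1$ is continuous and $F_1(0)=0$, these nodes make up a fraction of the tree bounded away from zero. ∎

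In particular, almost every labelled tree has a nontrivial exclusion zone, and almost none has a zone of two nodes.

## 7 Discussion

Our results show that the existence of a nontrivial exclusion zone says little about its strength. IRV excludes one node of almost every graph, about $k^*$ nodes in the sparser random graphs of Theorem 2, and a positive fraction of a random labelled tree. Ballot length matters as well. In the range of Theorem 2, the minimal zone contains almost every node, yet no ballot with $o(k^*)$ candidates can unseat the Condorcet winner. Because the threshold involves $\log n$, convergence may be slow, and our formulas should not be read as numerical predictions for small networks.

Several questions remain. We have not treated the critical window where $p\log n$ tends to a positive constant, in which we expect $K$ to have a nondegenerate limit distribution. Our random graph arguments also rely on diameter two. Does $K=p^{-1/2+o(1)}$ continue to hold for $p=n^{-\alpha}$ with $1/2\le\alpha<1$? Finally, Theorem 4 suggests that $K(T_n)/n$ converges in distribution to a functional of the continuum random tree. Identifying it would give a counterpart, for trees, of the fraction $1/3$ on the interval.

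## References

[1] D. Aldous. The continuum random tree III. *Annals of Probability* 21, 1993.

[2] D. Aldous. Recursive self-similarity for random trees, random triangulations and Brownian excursion. *Annals of Probability* 22, 1994.

[3] G. Birmpas, G. Chionas, E. Drousiotis, S. Habibi, M. Mavronicolas, and P. Spirakis. A tractability boundary for exclusion zones in instant-runoff voting: planar versus one-apex graphs. arXiv:2603.10290, 2026.

[4] B. Bollobás. *Random Graphs*, 2nd edition. Cambridge University Press, 2001.

[5] R. David and N. Talmon. Balanced facilities on random graphs. arXiv:1706.01347, 2017.

[6] A. Drewitz, M. Heydenreich, and C. Mailler. Voronoi cells in random split trees. arXiv:2103.09784, 2021.

[7] P. Erdős and R. J. Wilson. On the chromatic index of almost all graphs. *Journal of Combinatorial Theory, Series B* 23, 1977.

[8] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability* 20, 1992.

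[9] D. Gavinsky, S. Lovett, M. Saks, and S. Srinivasan. A tail bound for read-$k$ families of functions. arXiv:1205.1478, 2012.

[10] J. Hájek. Limiting distributions in simple random sampling from a finite population. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences* 5, 1960.

[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 1963.

[12] J.-F. Marckert and A. Mokkadem. The depth first processes of Galton–Watson trees converge to the same Brownian excursion. *Annals of Probability* 31, 2003.

[13] O. Skibski. Closeness centrality via the Condorcet principle. arXiv:2112.00494, 2021.

[14] K. Tomlinson, J. Ugander, and J. Kleinberg. The moderating effect of instant runoff voting. *AAAI*, 2024.

[15] K. Tomlinson, J. Ugander, and J. Kleinberg. Exclusion zones of instant runoff voting. arXiv:2502.16719, 2025.

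## A Additional proofs

### A.1 Vote shares in large elections

*Proof of Lemma 3.* Let $m=|C|\le2\kappa^{3/2}$, so that $mp\log n=O(\kappa^{-1/2})=o(1)$. Write
$$\frac1{1+h}=1-\frac h2+\psi(h),\qquad\psi(h)=\frac{h(h-1)}{2(h+1)}.$$
Let $e(C)$ be the number of edges within $C$, and let $\operatorname{codeg}(u,y)$ be the number of common neighbors of $u$ and $y$. The sum in (1) equals
$$\deg u-\frac12\sum_{y\in C\setminus\{u\}}\operatorname{codeg}(u,y)+\Psi+O(m+e(C)),\qquad\Psi=\sum_{v\notin C}a_{uv}\psi(h_v).\tag{6}$$

Since $\mathbb E\exp(e(C))\le\exp(pm^2)\le e^m$, we have $e(C)\le4m\log n=o(m\sigma)$ except with probability $n^{-3m}$. In a typical graph, expanding the definition of overlap gives
$$\operatorname{codeg}(u,y)=np^2+\sigma Z_{uy}+O(psL+1)=np^2+\sigma(Z_{uy}+o(1)).$$

For fixed $u$ and $C$, the summands $Q_v$ of $\Psi$ are independent, and $\mathbb E\Psi$ does not depend on $u$. As $\psi(0)=\psi(1)=0$ and $0\le\psi(h)\le h$ for integers $h\ge0$,
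$$\mathbb E[Q_v^2e^{Q_v}]\le p\sum_{h\ge2}\frac{(mp)^h}{h!}h^2e^h=O(m^2p^3).$$
Hence $\log\mathbb E e^{\pm\theta(\Psi-\mathbb E\Psi)}=O(\theta^2nm^2p^3)$ for $0<\theta\le1$. Take $\theta=\min\{1,\sqrt{\log n/(nmp^3)}\}$, which makes this $O(m\log n)$. By Markov's inequality, except with probability $2n^{-3m}$,
$$|\Psi-\mathbb E\Psi|=O\Big(\frac{m\log n}\theta\Big)=m\sigma\cdot O\Big(\frac{\log n}\sigma+\sqrt{mp\log n}\Big)=o(m\sigma).$$

There are at most $n^m$ pairs $(u,C)$ with $|C|=m$, so whp all these estimates hold simultaneously. Substitute them into (6), use $\deg u=np+\sigma\xi_u/(2\eta)$, and collect the terms independent of $u$ into $\beta_C$. ∎

### A.2 Scores and overlaps

*Proof of Lemma 4.* Put $N=n-1-|R|$. Conditionally, $\deg z$ is a bounded constant plus a $\mathrm{Bin}(N,p)$ variable. The de Moivre–Laplace local limit theorem holds uniformly for $|t|=o(s^{1/3})$, which gives (a).

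For (b), we use two facts about the sum of a uniform sample drawn without replacement from a list of uniformly bounded numbers. The sum is asymptotically normal if its variance tends to infinity [10]. Its moment generating function is at most that of the corresponding sample with replacement [11, Theorem 4].

Given $\xi_z=t$, the neighbors of $z$ outside $R$ form a uniform subset $B$ of the other $N$ nodes, of size $k=np+O(sL)$. Fix a nonzero vector $\lambda\in\mathbb R^R$, and put $g_v=\sum_{u\in R}\lambda_u(a_{uv}-p)$ for these $N$ nodes. Then
$$\sigma\sum_{u\in R}\lambda_uZ_{uz}=\sum_{v\in B}g_v-p\sum_vg_v+O(1).\tag{7}$$
The $g_v$ are bounded. Since $R$ is typical,
$$\sum_vg_v=O(sL),\qquad\sum_vg_v^2=|\lambda|^2npq+O(sL+\sigma L)\sim|\lambda|^2npq.$$
The mean of (7) is therefore $(k/N-p)\sum_vg_v+O(1)=O(pL^2+1)=o(\sigma)$. Writing $\bar g$ for the average of the $g_v$, the sample sum has variance
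$$\frac{k(N-k)}{N(N-1)}\sum_v(g_v-\bar g)^2\sim|\lambda|^2\sigma^2.$$
The first fact and the Cramér–Wold theorem give the Gaussian limit.

By the second fact, for fixed $\theta$,
$$\mathbb E\exp\Big(\frac\theta\sigma\sum_{v\in B}(g_v-\bar g)\Big)\le\exp\big(O(kpq/\sigma^2)\big)=O(1).$$
Summing over $\lambda\in\{-1,1\}^R$ gives the exponential moment bound. The argument applies to any sequence of admissible conditionings, so the conclusions are uniform. ∎

*Proof of Lemma 5.* Let $Q_z=\mathbf 1_{\xi_z\in I}\,f((Z_{uz})_{u\in R})$. Once $R$ is exposed, $Q_z$ depends only on edge indicators involving $z$. Each unexposed indicator thus influences at most two of the $Q_z$.

Finner's inequality [8] states that nonnegative functions $H_z$ of independent variables, with each variable influencing at most two functions, satisfy $\mathbb E\prod_zH_z\le\prod_z(\mathbb EH_z^2)^{1/2}$. Consequently,
$$\log\mathbb E\exp\Big(\theta\sum_zQ_z\Big)\le\frac12\sum_z\mathbb E\big[e^{2\theta Q_z}-1\big].$$

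Possible scores have spacing $1/s=o(\min(\eta,1/L))$, so Lemma 4(a) gives $\sum_z\Pr(\xi_z\in I)=(1+o(1))w(I)$. By Lemma 4(b) and uniform integrability, for $|\theta|\le1$ and each possible score $t\in I$,
$$\mathbb E\big[e^{2\theta Q_z}-1\mid\xi_z=t\big]=2\theta\mu+O(\theta^2)+o(1).$$
It follows that
$$\log\mathbb E\exp\Big(\theta\Big(\sum_zQ_z-\mu w(I)\Big)\Big)\le\big(O(\theta^2)+o(1)\big)W.$$
Apply Markov's inequality with $\theta$ a sufficiently small constant of either sign. ∎

### A.3 Vulnerable nodes

*Proof of Lemma 6.* (a) If $A>\sqrt n$, there are at most $n\le A^2$ nodes. Otherwise, Lemma 4(a), the Gaussian tail bound, and (2) bound the expectation by
$$O\big(n\varphi(t_A)(1/t_A+1/s)\big)=O(A).$$

(b) We may assume $|\xi_x|\le2L$. Let $I=[\xi_x-\eta,\xi_x)$. By the Window Lemma, except with probability $2e^{-cw_x}$, some $y$ with $\xi_y\in I$ has $Z_{xy}\ge3$.

Now expose any fixed node $y$, and suppose that $\xi_y\in I$ and $\{x,y\}$ is typical. Except with probability $2e^{-cw_x}$, some $z$ with $\xi_z\in I$ has $Z_{xz}\ge3$ and $Z_{yz}\le0$. The expected number of such $y$ is $O(w_x)$. Thus the probability that $G$ is typical and has no pair $y,z$ satisfying all these conditions is $O((1+w_x)e^{-cw_x})$. Any such pair makes $x$ vulnerable by Lemma 2(b). Decreasing $c$ absorbs the factor $1+w_x$.

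(c) On $[-3L,3L]$, the density $\varphi$ changes by at most a constant factor over a distance $1/L$. Hence
$$w_x\ge c\,n\varphi(\xi_x)\min(\eta,1/L)=\frac{c\,\gamma(\xi_x)}{\max(1,\kappa)}.$$
Group the nodes according to the index $i\ge0$ for which $2^iA\le\gamma(\xi_x)<2^{i+1}A$. By (a) and (b), the probability in question is at most
$$\sum_{i\ge0}O(4^iA^2)\exp\Big(-\frac{c\,2^iA}{\max(1,\kappa)}\Big)=O\big(A^2e^{-cA/\max(1,\kappa)}\big).\qquad∎$$
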